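\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{Exact Community Recovery in Linear Time when Every Vertex Is Corrupted: Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the binary symmetric stochastic block model with edge probabilities $\alpha\log n/n$ and $\beta\log n/n$, after an adversary has inserted or deleted up to $\rho\log n$ arbitrary edges at every vertex. For $\rho=0$, Wang, Zhou, and So showed that suitably initialized projected power iterations recover the communities exactly in $O(n\log^2n/\log\log n)$ time whenever $\sqrt\alpha-\sqrt\beta>\sqrt2$. We replace their initialization and obtain exact recovery in $O(n\log n)$ time for all $\rho<\min\{\gamma,(\alpha-\beta)/4\}$, where $\gamma=\gamma(\alpha,\beta)$ is the root of an explicit equation and is positive throughout their range. No estimator succeeds for larger $\rho$. For every $\rho<\gamma$, the same algorithm outputs a list of constant size that contains the exact partition, whereas for $\rho>\gamma$ such a list must have size $\exp(n^{\Omega(1)})$. We also find the optimal exponent for the number of misclassified vertices, and show that the semidefinite relaxation is no longer exact once $\rho>\gamma/2$.
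\end{abstract}

\section{Introduction}

The stochastic block model (SBM) is the standard setting in which methods for community detection are compared with one another and with information-theoretic limits. In its binary symmetric form, $n$ vertices are split into two hidden communities of equal size. Two vertices are joined with probability $p=\alpha\log n/n$ if they lie in the same community, and with probability $q=\beta\log n/n<p$ if they do not. Abbe, Bandeira, and Hall~\cite{ABH} and Mossel, Neeman, and Sly~\cite{MNS} proved that the threshold for recovering all labels is $\sqrt\alpha-\sqrt\beta=\sqrt2$. Above it, the hidden partition solves the maximum-likelihood problem
\begin{equation}\label{eq:MLE}\tag{MLE}
\max\{x^TAx:\ x\in\mF\},\qquad \mF:=\{x\in\{\pm1\}^n:\ \bo^Tx=0\},
\end{equation}
where $A$ is the adjacency matrix.

Many efficient methods reach this threshold, including semidefinite programming (SDP)~\cite{Ban,HWX}, spectral clustering~\cite{AFWZ}, and local refinement of a rough estimate~\cite{AS,GMZZ,MNS}. Our starting point is the theorem of Wang, Zhou, and So~\cite{WZS}. It states that orthogonal iterations followed by projected power iterations find the hidden partition, with probability $1-n^{-\Omega(1)}$, in $O(n\log^2n/\log\log n)$ time. The same bound was later obtained for several communities~\cite{WLZS}. The algorithm of~\cite{CMS} runs in linear time but was not shown to reach the threshold; see the discussion in~\cite{GNW}.

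Two lines of work ask what survives when the graph is altered. The first considers a \emph{monotone} adversary~\cite{FK}, who may only add edges inside communities and delete edges between them. The SDP then retains both the sharp threshold and the optimal error exponent~\cite{FC,PW}. The second allows harmful changes and limits the total number of corrupted edges or vertices~\cite{DdNS,LM,MMV}. In particular, Hopkins et al.~\cite{HHMRS} recently achieved optimal accuracy in nearly linear time while tolerating a constant fraction of corrupted edges. Such guarantees concern the fraction of correct labels. They cannot give exact recovery, since $O(\log n)$ changes suffice to erase a vertex.

To ask for exact recovery under many harmful changes, one must limit the changes \emph{at each vertex}. Budgets of this kind appear in the local resilience of random graphs~\cite{SV} and in low-rank matrix recovery~\cite{CJSC}. For the SBM, work on privacy has used the stability of exact recovery under $O(\log n)$ changes in total~\cite{SNVT}. A small enough budget per vertex can be absorbed by the slack in the existing analyses. To our knowledge, the largest tolerable budget was not known, even for estimators with unlimited running time.

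\subsection{Our Contributions}

We allow $\rho\log n$ arbitrary changes at every vertex, so that a constant fraction of all edges may be corrupted. We determine the critical value of $\rho$ for every $(\alpha,\beta)$ and reach it in $O(n\log n)$ time, which is linear in the size of the input. The case $\rho=0$ gives the recovery guarantee of~\cite{WZS} with a smaller running time.

There turn out to be two obstructions. At $\rho=\gamma$, the adversary can make individual vertices ambiguous. At $\rho=(\alpha-\beta)/4$, it can place the graph halfway between two nearly orthogonal partitions. Either value can be the smaller one. The second obstruction only prevents a unique answer: up to $\rho=\gamma$, we still find a list of constant size that contains the exact partition.

The main difficulty is the initialization. Suppose that the adversary forms groups with $r\approx\rho\log n$ vertices from each community and joins the two halves of each group completely. The added matrix multiplies the label vector by $-r$, and it has about $n/(2r)$ eigenvalues equal to $r$. For $\rho>(\alpha-\beta)/4$, all these eigenvalues lie above the informative one, so the leading eigenvectors are of no use. We compute instead a weakly regular partition of a random sample of the vertices, ignoring the blocks that are too dense. Those blocks may hold all the inserted edges, but they hold few genuine ones.

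This step borrows several ideas. Weak regularity is due to Frieze and Kannan~\cite{FrK}. Scott~\cite{Sco} showed how to treat sparse graphs with dense spots by modifying the energy function. Nearly linear time regularity algorithms based on matrix multiplicative weights~\cite{AK} appear in~\cite{JST}. Our routine for finding cuts uses a rank-one sketch, as in~\cite{CDST}, and a trace potential of the kind used in robust statistics~\cite{DKPP}. Returning a short list when the answer is not identifiable follows list-decodable learning~\cite{CSV}. The second stage is the iteration of~\cite{WZS}, with a different analysis.

\subsection{Organization}

Section~\ref{sec:main} presents the model, the algorithm, and the results. Section~\ref{sec:proof} contains the proofs and a comparison with the SDP. Section~\ref{sec:concl} concludes.

\emph{Notation.} We write $\ell=\log n$ and $\mu=(\alpha-\beta)/2$. The Hamming distance is $d(\cdot,\cdot)$, and $\bo_X$ is the indicator vector of a set $X$. The function $\sgn$ acts entrywise, with $\sgn(0)=1$. For an $m\times m$ matrix $M$, we let $\|M\|$ be the spectral norm, $M[S]$ the principal submatrix on $S$, and
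\[
\|M\|_\square=\max\{y^TMz:\ y,z\in[-1,1]^m\}.
\]
Graphs are identified with their adjacency matrices. Throughout, $n$ is even and sufficiently large, and ``with high probability'' means with probability $1-o(1)$.

\section{Preliminaries and Main Results}\label{sec:main}

\begin{definition}[Corrupted SBM]\label{def:model}
Fix constants $\alpha>\beta>0$ and $\rho\ge0$, and let $x^*\in\mF$. Let $A$ be a symmetric matrix whose entries $A_{ij}$, $i\le j$, are independent Bernoulli variables, with mean $p=\alpha\ell/n$ if $x_i^*=x_j^*$ and mean $q=\beta\ell/n$ otherwise. A \emph{$\rho$-corruption} of $A$ is a symmetric matrix $H\in\{0,1\}^{n\times n}$ such that
\[
\sum_{j=1}^n|H_{ij}-A_{ij}|\le\rho\ell\qquad\text{for every }i.
\]
A \emph{$\rho$-adversary} is any rule, possibly randomized, that chooses such an $H$ given $A$ and $x^*$.
\end{definition}

An algorithm receives only $H$, in the form of adjacency lists. Its own random choices are independent of $(x^*,A,H)$. As in~\cite{WZS}, arithmetic operations and random draws have unit cost. The error of a sign vector $x$ is
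\[
\err(x)=\min\{d(x,x^*),\,d(x,-x^*)\}.
\]
\emph{Exact recovery} means achieving error zero with high probability against every $\rho$-adversary.

The thresholds are expressed through the function
\begin{equation}\label{eq:I}
I(t)=\frac{\alpha+\beta}{2}-\sqrt{t^2+\alpha\beta}+t\log\frac{t+\sqrt{t^2+\alpha\beta}}{\alpha},\qquad 0\le t\le\mu.
\end{equation}
Its derivative is the logarithm in~\eqref{eq:I}, so it decreases strictly from $I(0)=(\sqrt\alpha-\sqrt\beta)^2/2$ to $I(\mu)=0$. When $\sqrt\alpha-\sqrt\beta>\sqrt2$, we define $\gamma\in(0,\mu)$ by $I(\gamma)=1$.

For $v\in\R^n$, let $\mP(v)$ be a maximizer of $v^Tx$ over $x\in\mF$. It is obtained by assigning $+1$ to the $n/2$ largest entries of $v$, which takes $O(n)$ time by median selection. The partitioning procedure used below is described in Section~\ref{sec:init}.

\begin{algo}\label{alg}
The input is $H$, together with constants $\Delta,\kappa\ge1$ and $\tau\in(0,1)$.

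\smallskip\noindent\emph{Stage 1: partitioning a sample.}
\begin{enumerate}
\item Put each vertex in $S_0$ independently with probability $\kappa/\ell$. Let $S$ consist of the vertices of $S_0$ that have at most $2\Delta\kappa$ neighbors in $S_0$.
\item Apply Proposition~\ref{prop:reg} to $B=H[S]/(4\Delta\kappa)$ with accuracy $\tau$, obtaining a partition $\Pi$ of $S$.
\item Form the starting point $x^{(0)}=\sgn(Hy)$ for every $y\in\R^n$ that vanishes outside $S$ and is constantly $+1$ or constantly $-1$ on each part of $\Pi$.
\end{enumerate}
\emph{Stage 2: projected power iterations.}
\begin{enumerate}\setcounter{enumi}{3}
\item From each starting point, compute $x^{(j)}=\mP(Hx^{(j-1)})$ for $j=1,\dots,J$, where $J=\lceil3\ell/\log\ell\rceil$. Stop the run early if its cumulative number of coordinate changes exceeds $n$. Add the last iterate to the list $\mL$.
\item Output $\mL$ and a vector $\hat x\in\mL$ that maximizes $x^THx$.
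\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:main}
Fix $\alpha>\beta>0$, $0\le\rho<\mu$, and $\eps>0$. There are constants $\Delta,\kappa,\tau$ such that, for every $x^*\in\mF$ and every $\rho$-adversary, the following statements hold with probability $1-n^{-\Omega(1)}$.
\begin{itemize}
\item[(i)] Algorithm~\ref{alg} runs in $O(n\log n)$ time, and $|\mL|=O(1)$.
\item[(ii)] Some $x\in\mL$ satisfies $d(x,x^*)\le n^{1-I(\rho)+\eps}$.
\item[(iii)] If $\rho<\mu/2$, then $\err(\hat x)\le n^{1-I(\rho)+\eps}$.
\end{itemize}
All constants depend only on $\alpha,\beta,\rho,\eps$.
\end{theorem}

Neither the exponent nor the condition $\rho<\mu/2$ can be improved, whatever the running time.

\begin{theorem}\label{thm:lower}
Fix $\alpha>\beta>0$ and let $x^*$ be uniform on $\mF$.
\begin{itemize}
\item[(i)] Let $0\le\rho<\mu$ and $0<\nu<1-I(\rho)$. There is a $\rho$-adversary against which any estimator that outputs at most $\exp(n^\nu)$ vectors has, with high probability, error greater than $n^\nu$ on all of them.
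\item[(ii)] Let $\rho>\mu/2$. There is a $\rho$-adversary against which any estimator that outputs one vector has error at least $n/5$ with probability at least $1/2-o(1)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Suppose that $\sqrt\alpha-\sqrt\beta>\sqrt2$, and put
\[
\rho^*=\min\Big\{\gamma,\ \frac{\alpha-\beta}{4}\Big\}.
\]
\begin{itemize}
\item[(i)] If $\rho<\rho^*$, then Algorithm~\ref{alg} outputs $\hat x=\pm x^*$ in $O(n\log n)$ time with probability $1-n^{-\Omega(1)}$. If $\rho>\rho^*$, then exact recovery is impossible.
\item[(ii)] If $\rho<\gamma$, then, with the same time and probability, it outputs a list of constant size that contains $x^*$. If $\rho>\gamma$, then lists of size $\exp(n^{\Omega(1)})$ are necessary.
\end{itemize}
\end{corollary}

We add three remarks.
\begin{itemize}
\item[(a)] Both terms in $\rho^*$ matter. For $(\alpha,\beta)=(16,4)$ we have $\gamma\approx1.7$ and $(\alpha-\beta)/4=3$. For $(\alpha,\beta)=(36,4)$ we have $\gamma\approx9.9$ and $(\alpha-\beta)/4=8$. In the second case the average degree is $20\log n$, and almost $8\log n$ changes can be tolerated at every vertex.
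\item[(b)] The SDP is not exact for $\rho>\gamma/2$ (Proposition~\ref{prop:sdp}). Since $\gamma<\mu$, this value is strictly smaller than $\rho^*$ for every $(\alpha,\beta)$.
\item[(c)] The results are asymptotic. Our bound on $|\mL|$ is doubly exponential in a power of $1/\tau$, and we make no claim about practical speed.
\end{itemize}

\section{Proof of the Main Results}\label{sec:proof}

Until the end of Section~\ref{sec:pfmain}, we work in the setting of Theorem~\ref{thm:main}. Decreasing $\eps$ if necessary, we assume that $\eps<I(\rho)$, and we put
\[
k_0=n^{1-I(\rho)+\eps/2}=n^{1-\Omega(1)}.
\]
This number may be less than one. The \emph{margin} of vertex $i$ in the uncorrupted graph is $h_i=x_i^*(Ax^*)_i$, and $h(T)=\sum_{i\in T}h_i$. Note that
\begin{equation}\label{eq:EA}
\E A=\frac{\ell}{n}\Big(\frac{\alpha+\beta}{2}\,\bo\bo^T+\mu\,x^*x^{*T}\Big).
\end{equation}

\begin{lemma}\label{lem:good}
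There are constants $C_1,\Delta\ge1$ and $\xi\in(0,\mu/3)$ such that, with probability $1-n^{-\Omega(1)}$,
\begin{itemize}
\item[(a)] $\|A-\E A\|\le C_1\sqrt\ell$;
\item[(b)] every row sum of $A$ is at most $(\Delta-\rho)\ell$, so that the union of the graphs $A$ and $H$ has maximum degree at most $\Delta\ell$;
\item[(c)] $h(T)\ge(\rho+2\xi)\ell|T|$ for every set $T$ with $|T|>k_0$.
\end{itemize}
\end{lemma}

\begin{proof}
By \cite[Theorem~5.2]{LR}, a graph with independent edges whose probabilities are at most $\alpha\ell/n$ satisfies (a) with probability at least $1-n^{-1}$, for some $C_1=C_1(\alpha)$. Loops change the norm by at most one. Part (b) follows from the Chernoff bound and a union bound.

For (c), note that $h_i$ is the difference of independent $\mathrm{Bin}(n/2,p)$ and $\mathrm{Bin}(n/2,q)$ variables. For $0\le t<\mu$, define $\theta>0$ by $e^{-\theta}=(t+\sqrt{t^2+\alpha\beta})/\alpha$. Then
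\[
\P(h_i\le t\ell)\le\exp\Big(\ell\Big[\theta t+\frac\alpha2(e^{-\theta}-1)+\frac\beta2(e^\theta-1)\Big]\Big)=n^{-I(t)}.
\]
Choose $\xi>0$ with $\rho+3\xi<\mu$ and $I(\rho+3\xi)\ge I(\rho)-\eps/8$. By Markov's inequality, with probability at least $1-n^{-\eps/8}$, at most $k_0n^{-\eps/4}$ vertices have $h_i\le(\rho+3\xi)\ell$. They make up at most a fraction $n^{-\eps/4}$ of any set of size greater than $k_0$. Their margins are at least $-\Delta\ell$ by (b), and (c) follows.
\end{proof}

\subsection{Analysis of the Initialization}\label{sec:init}

We first need to find sign vectors that witness a large value of $\|M\|_\square$. A leading eigenvector does not suffice, because it may be concentrated on a few coordinates. We therefore repeat the power method while gradually damping the coordinates on which its output is large.

\begin{lemma}\label{lem:cut}
For every $\tau\in(0,1)$ there are $\tau'>0$ and a randomized procedure with the following properties, for all sufficiently large $m$. Its input is a symmetric $M\in\R^{m\times m}$ with $\sum_j|M_{ij}|\le1$ for all $i$. It uses $O_\tau(\log^2m)$ multiplications by $M$ and $O_\tau(m\log^2m)$ further operations. It either gives up or returns $y,z\in\{\pm1\}^m$ with $y^TMz\ge\tau'm$. If $\|M\|_\square\ge\tau m$, then it gives up with probability at most $1/m$.
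\end{lemma}

\begin{proof}
Put
\[
t=\lceil\log m\rceil,\qquad c=\lceil24\log(2e/\tau)\rceil,\qquad \zeta=\frac{\tau}{8c},\qquad \tau'=10^{-6}\tau^2\zeta.
\]
The procedure maintains a diagonal matrix $W$, initially the identity. It performs the following round $ct$ times and gives up if no round returns a pair.
\begin{enumerate}
\item Let $N=WMW$. Draw a standard Gaussian vector $g$ and compute $v=N^tg$. Let $Q$ index the $\lceil\zeta m\rceil$ largest values of $|v_i|$.
\item Put $\sigma=\sgn(v)$, $z=\sgn(MW\sigma)$, and $y=\sgn(Mz)$. If $y^TMz\ge\tau'm$, return $(y,z)$.
\item Multiply $W_{ii}$ by $e^{-1/t}$ for each $i\in Q$.
\end{enumerate}
The cost is as stated. Suppose that $\|M\|_\square\ge\tau m$. At all times we have $\sum_i(1-W_{ii})\le c\lceil\zeta m\rceil\le\tau m/4$, and hence
\[
\|M-N\|_\square\le\sum_{i,j}|M_{ij}|(1-W_{ii}W_{jj})\le2\sum_i(1-W_{ii})\le\frac{\tau m}{2}.
\]
Thus $\tau/2\le\|N\|\le1$, and the potential $\Psi=\tr N^{2t}$ always satisfies
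\begin{equation}\label{eq:range}
(\tau/2)^{2t}\le\Psi\le m.
\end{equation}

Condition on the state at the start of a round. Let $s_i=(N^{2t})_{ii}$, so that $\sum_is_i=\Psi$ and $v_i$ is a centered Gaussian variable of variance $s_i$. Step 3 replaces $N$ by $\Lambda N\Lambda$, where $\Lambda$ is diagonal with entries $e^{-1/t}$ on $Q$ and $1$ elsewhere. With $|N|=(N^2)^{1/2}$, we have $\pm\Lambda N\Lambda\preceq\Lambda|N|\Lambda$. Evaluating this on an eigenbasis of $\Lambda N\Lambda$ and applying Jensen's inequality gives $\tr(\Lambda N\Lambda)^{2t}\le\tr(\Lambda|N|\Lambda)^{2t}$. The Lieb--Thirring inequality~\cite{LT} states that $\tr(\Lambda P\Lambda)^r\le\tr(\Lambda^rP^r\Lambda^r)$ for $\Lambda,P\succeq0$ and $r\ge1$. Consequently, the potential $\Psi'$ that results from Step 3 satisfies
\begin{equation}\label{eq:drop}
\Psi'\le\tr(\Lambda^{4t}N^{2t})\le\Psi-\frac12\sum_{i\in Q}s_i.
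\end{equation}
Call $i$ \emph{heavy} if $s_i\ge16\Psi/(\zeta m)$. We distinguish two cases.

\emph{Case 1: the heavy indices contribute at least $\Psi/2$ to $\sum_is_i$.} Let $i$ be heavy. We have $\P(v_i^2>s_i/4)\ge0.6$ and $\P(\|v\|_2^2\le4\Psi)\ge3/4$. When both events occur, $v_i^2>\|v\|_2^2/(\zeta m)$, which forces $i\in Q$. Hence $\P(i\in Q)\ge1/3$, and~\eqref{eq:drop} gives $\E\Psi'\le\frac{11}{12}\Psi$.

\emph{Case 2: the other indices contribute at least $\Psi/2$.} Then $\sum_i\sqrt{s_i}\ge\sqrt{\zeta m\Psi}/8$. Each $i$ has $|v_i|<\sqrt{s_i}/8$ with probability at most $0.1$. By Markov's inequality, with probability at least $0.8$ such indices carry at most half of $\sum_i\sqrt{s_i}$, and then
\[
\|v\|_1\ge\sqrt{\zeta m\Psi}/128.
\]
Let $u=N^{t-1}g$. H\"older's inequality and~\eqref{eq:range} give
\[
\E\|u\|_2^2=\tr N^{2t-2}\le m^{1/t}\Psi^{1-1/t}\le4e\Psi/\tau^2,
\]
so $\|u\|_2\le7\sqrt\Psi/\tau$ with probability at least $0.7$. With probability at least $1/2$, both bounds hold. Since $\|v\|_1=\sigma^TWMWu\le\|MW\sigma\|_2\|u\|_2$, they imply that $\|MW\sigma\|_2^2\ge\tau^2\zeta m/896^2\ge\tau'm$. The entries of $MW\sigma$ lie in $[-1,1]$, and therefore
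\[
y^TMz=\|Mz\|_1\ge\sigma^TWMz=\|MW\sigma\|_1\ge\|MW\sigma\|_2^2\ge\tau'm.
\]
Thus the round returns a pair with probability at least $1/2$.

Redefine the potential to be zero once a pair has been returned. In both cases a round multiplies its conditional expectation by at most $11/12$. By~\eqref{eq:range}, the probability of giving up is at most $(2/\tau)^{2t}e^{-ct/12}m\le e^{-2t}m\le1/m$.
\end{proof}

Let $B\in\R^{m\times m}$ be symmetric and nonnegative, with row sums at most $1/2$. Given a partition $\Pi$ of the indices, a \emph{block} is a product of two parts. Let $\bar B$ be obtained by averaging $B$ over each block. Let $\mD$ be the union of the blocks on which $m\bar B_{ij}>1/\tau$, and define
\begin{equation}\label{eq:M}
M_{ij}=\begin{cases}B_{ij}-\bar B_{ij},&(i,j)\notin\mD,\\0,&(i,j)\in\mD.\end{cases}
\end{equation}
The row sums of $\bar B$ are also at most $1/2$. Hence $M$ is a valid input for Lemma~\ref{lem:cut}, and $|\mD|\le\tau m^2/2$.

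\begin{proposition}\label{prop:reg}
For every $\tau\in(0,1)$ there is a constant $K=K(\tau)$ with the following property. If $B$ is as above and has $b$ nonzero entries, then in $O_\tau((m+b)\log^2m)$ time one can compute a partition with at most $K$ parts that satisfies $\|M\|_\square\le\tau m$ with probability $1-O_\tau(1/m)$.
\end{proposition}

\begin{proof}
Start with a single part. Apply Lemma~\ref{lem:cut} to the current matrix $M$. If the procedure gives up, stop. Otherwise, split each part according to the values of $(y_i,z_i)$ and repeat.

To bound the number of refinements, regard $f=m\bar B_{ij}$ as a function of a uniformly random pair $(i,j)$. Let $f'$ be the same function after one refinement. Then $f$ is the conditional expectation of $f'$ given the old block, and $\E f'\le1/2$. We use the energy $\E[1/(1+f)]\in[0,1]$. In the identity
\[
\frac1{1+f'}-\frac1{1+f}=-\frac{f'-f}{(1+f)^2}+\frac{(f'-f)^2}{(1+f)^2(1+f')},
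\]
the first term on the right has mean zero. The increase $\Gamma$ in energy is therefore the mean of the second term.

The function $y_iz_j\bo_{\mD^c}(i,j)$ is constant on each new block, so
\[
\tau'\le\frac{y^TMz}{m}=\E\big[y_iz_j(f'-f)\bo_{\mD^c}\big].
\]
Outside $\mD$ we have $1+f\le2/\tau$. The Cauchy--Schwarz inequality now gives
\[
\tau'^2\le\Gamma\cdot\E\big[(1+f)^2(1+f')\bo_{\mD^c}\big]\le6\Gamma/\tau^2.
\]
Hence there are at most $6/(\tau\tau')^2$ refinements, and each multiplies the number of parts by at most four. A multiplication by $M$ costs $O(b+m+K^2)$. The probability bound follows from Lemma~\ref{lem:cut} and a union bound over the calls.
\end{proof}

We next show that a union of parts of $\Pi$ approximates a community within the sample. Discarding $\mD$ does little harm, because $A$ has few edges in any union of boundedly many blocks with small total area.

\begin{proposition}\label{prop:init}
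Let $\Delta$ be as in Lemma~\ref{lem:good}. For every $\delta>0$ there are constants $\tau,\kappa$ such that, with probability $1-n^{-\Omega(1)}$, Stage 1 takes $O(n\ell)$ time and one of its $O(1)$ starting points satisfies $d(x^{(0)},x^*)\le\delta n$.
\end{proposition}

\begin{proof}
Let $\eta=(\mu-\rho)/4$, $m_0=\kappa n/\ell$, and $m=|S|$. Note that $pm_0=\alpha\kappa$. In this proof, $C$ denotes constants that do not depend on $\tau$ or $\kappa$, and $\kappa$ is sufficiently large. We intersect a bounded number of events, each of probability $1-n^{-\Omega(1)}$.

\emph{Step 1: most vertices see a representative sample.} Condition on $A$ and $H$, with $A$ satisfying Lemma~\ref{lem:good}. Define
\[
g_{ij}=x_i^*x_j^*A_{ij}-|H_{ij}-A_{ij}|.
\]
These numbers satisfy
\begin{equation}\label{eq:g}
g_{ij}\le x_i^*x_j^*H_{ij},\qquad g_{ij}\le A_{ij},\qquad \sum_jg_{ij}\ge h_i-\rho\ell,\qquad\sum_jg_{ij}^2\le4\Delta\ell.
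\end{equation}
Call a vertex $i$ \emph{good} if
\[
\sum_{j\in S_0}g_{ij}\ge2\eta\kappa\qquad\text{and}\qquad\sum_{j\in S_0}H_{ij}\le2\Delta\kappa,
\]
and \emph{bad} otherwise. By~\eqref{eq:EA} and Lemma~\ref{lem:good}(a), $\sum_i(h_i-\mu\ell)^2\le C_1^2n\ell$. Thus all but $Cn/\ell$ vertices have $h_i\ge(\mu-\eta)\ell$. For such a vertex, the first sum has mean at least $3\eta\kappa$, the second has mean at most $\Delta\kappa$, and both have variance at most $4\Delta\kappa$. By Chebyshev's inequality, it is bad with probability at most $C/\kappa$. The same holds given $i\in S_0$, which shifts each sum by at most two.

The events ``$i$ is bad'' are independent for any two vertices at distance greater than two in the union of $A$ and $H$. So are the events ``$i$ is bad and $i\in S_0$''. Both counts therefore have variance $O(n\ell^2)$. Every vertex of $S_0\setminus S$ is bad. Another application of Chebyshev's inequality shows that, with probability $1-n^{-\Omega(1)}$,
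\begin{equation}\label{eq:bad}
\#\{i\text{ bad}\}\le\frac{Cn}{\kappa},\qquad\#\{i\in S_0\text{ bad}\}\le\frac{Cm_0}{\kappa},\qquad\frac{m_0}{2}\le m\le|S_0|\le2m_0.
\end{equation}

\emph{Step 2: the uncorrupted sample has no dense spots.} Now condition only on $S_0$, which is independent of $A$, and suppose that $|S_0|\le2m_0$. For $X,Y\subseteq S_0$, the variable $\bo_X^TA\bo_Y$ is a sum of independent terms bounded by two, with variance at most $2p|X||Y|\le8\alpha\kappa m_0$. Bernstein's inequality shows that, for a suitable $C$,
\begin{equation}\label{eq:upper}
\bo_X^TA\bo_Y\le p|X||Y|+C\sqrt\kappa\,m_0
\end{equation}
fails with probability at most $e^{-4m_0}$. There are at most $16^{m_0}$ pairs $(X,Y)$. Hence~\eqref{eq:upper} holds for all of them with probability at least $1-e^{-m_0}$.

\emph{Step 3: labeling the sample.} Assume~\eqref{eq:bad}, \eqref{eq:upper}, and the conclusion of Proposition~\ref{prop:reg}. Put $\omega=\tau+K(\tau)^2/\sqrt\kappa$. Let $H'$ be $H[S]$ with the entries in $\mD$ set to zero, and let $\bar H'$ be its block average. Then $H'-\bar H'=4\Delta\kappa M$. Writing $x_S^*$ for the restriction of $x^*$ to $S$, we get
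\begin{equation}\label{eq:l1}
\|(H'-\bar H')x_S^*\|_1\le4\Delta\kappa\tau m\le C\omega\kappa m_0.
\end{equation}
For $i\in S$, let $r_i$ be the sum of $A_{ij}$ over those $j\in S_0$ for which $j\notin S$ or $(i,j)\in\mD$. Apply~\eqref{eq:upper} to $S\times(S_0\setminus S)$ and to each of the at most $K^2$ blocks in $\mD$. This gives
\begin{equation}\label{eq:r}
\sum_{i\in S}r_i\le p\Big(\frac{Cmm_0}{\kappa}+\frac{\tau m^2}{2}\Big)+C(K^2+1)\sqrt\kappa\,m_0\le C\omega\kappa m_0.
\end{equation}
By the first two inequalities in~\eqref{eq:g}, every good $i\in S$ satisfies
\[
x_i^*(H'x_S^*)_i\ge\sum_{j\in S:\,(i,j)\notin\mD}g_{ij}\ge2\eta\kappa-r_i.
\]
Let $y$ equal $\sgn(\bar H'x_S^*)$ on $S$ and zero elsewhere. It is constant on each part of $\Pi$, so the algorithm tries it. If a good $i\in S$ has $y_i\ne x_i^*$, then
\[
r_i+\big|\big((H'-\bar H')x_S^*\big)_i\big|\ge2\eta\kappa.
\]
It follows from \eqref{eq:bad}, \eqref{eq:l1}, and~\eqref{eq:r} that $Z=\{j\in S_0:y_j\ne x_j^*\}$ has at most $C\omega m_0$ elements.

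\emph{Step 4: labeling all vertices.} Every good vertex $i$ satisfies
\[
x_i^*(Hy)_i\ge2\eta\kappa-2\sum_{j\in Z}H_{ij}.
\]
Thus $\sgn(Hy)$ can be wrong only at bad vertices and at vertices with at least $\eta\kappa$ neighbors in $Z$. The number of errors is at most
\[
\frac{Cn}{\kappa}+\frac{\Delta\ell|Z|}{\eta\kappa}\le C\omega n.
\]
Choosing first $\tau$ small and then $\kappa$ large makes this at most $\delta n$.

Finally, $B$ has $O(m)$ nonzero entries, so computing $\Pi$ takes $O(m\ell^2)=O(n\ell)$ time. Forming $S$ takes $O(n\ell)$ time, as does forming each of the at most $2^K$ starting points.
\end{proof}

\subsection{Analysis of the Projected Power Iterations}

The analysis in~\cite{WZS} bounds $\|A(x-x^*)\|_2$ using the fact that the noise has spectral norm $O(\sqrt\ell)$. The corruption can have spectral norm of order $\ell$, so we treat it differently. Every iterate is a sign vector, and hence the corruption changes each entry of the product by at most $\rho\ell$. This loss can be charged directly to the margins.

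\begin{proposition}\label{prop:contract}
Assume the conclusions of Lemma~\ref{lem:good}, and put $\delta=\xi/(2\mu)$ and $C_2=4C_1^2/\xi^2$. For every $\rho$-corruption $H$ and every $x\in\{\pm1\}^n$ with $d(x,x^*)\le\delta n$,
\[
d(\mP(Hx),x^*)\le\max\Big\{k_0,\ \frac{C_2}{\ell}\,d(x,x^*)\Big\}.
\]
\end{proposition}

\begin{proof}
Let $x'=\mP(Hx)$, $u=(x^*-x)/2$, and $u'=(x^*-x')/2$. The vectors $u$ and $u'$ agree with $x^*$ on their supports $T$ and $T'$, whose sizes we denote by $k$ and $k'$. Since $x^*\in\mF$, the definition of $\mP$ gives $u'^THx\le0$. Moreover, $|u'^T(H-A)x|\le\rho\ell k'$. Therefore
\[
h(T')-2u'^TAu=u'^TAx\le\rho\ell k'.
\]
As $\bo^Tu'=0$, equation~\eqref{eq:EA} and Lemma~\ref{lem:good}(a) give $u'^TAu\le\mu\ell kk'/n+C_1\sqrt{\ell kk'}$. If $k'>k_0$, then Lemma~\ref{lem:good}(c) yields
\[
2\xi\ell k'\le\frac{2\mu\ell kk'}{n}+2C_1\sqrt{\ell kk'}\le\xi\ell k'+2C_1\sqrt{\ell kk'}.
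\]
This rearranges to $k'\le C_2k/\ell$.
\end{proof}

The next proposition justifies the choice of $\hat x$. When $k_0<1$, it also shows that $\pm x^*$ remain the only solutions of~\eqref{eq:MLE} after $A$ is replaced by $H$.

\begin{proposition}\label{prop:growth}
Suppose that $\rho<\mu/2$, and assume the conclusions of Lemma~\ref{lem:good}. There is a constant $c>0$ such that, for every $\rho$-corruption $H$ and every $x\in\mF$ with $\err(x)=k$, the difference $x^{*T}Hx^*-x^THx$ is at most $4\Delta\ell k$, and it is at least $4c\ell k$ if $k>k_0$.
\end{proposition}

\begin{proof}
Change the sign of $x$ if necessary, so that it differs from $x^*$ on a set $T$ of size $k\le n/2$. Then
\[
\frac14\big(x^{*T}Hx^*-x^THx\big)=\sum_{i\in T,\,j\notin T}x_i^*x_j^*H_{ij},
\]
which gives the upper bound. With $u=(x^*-x)/2$, the right-hand side is at least
\begin{equation}\label{eq:growth}
h(T)-u^TAu-\rho\ell k\ \ge\ h(T)-\Big(\rho+\frac{\mu k}{n}+\frac{C_1}{\sqrt\ell}\Big)\ell k.
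\end{equation}
If $k_0<k\le\xi n/\mu$, this is at least $(\xi-o(1))\ell k$ by Lemma~\ref{lem:good}(c). If $k>\xi n/\mu$, then
\[
h(T)=u^TAx^*\ge\mu\ell k-C_1\sqrt{\ell kn}=(\mu-o(1))\ell k,
\]
and~\eqref{eq:growth} is at least $(\mu/2-\rho-o(1))\ell k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

Take $\delta=\xi/(2\mu)<1/6$, and assume the conclusions of Lemma~\ref{lem:good} and Proposition~\ref{prop:init}.

In each run of Stage 2, we compute $Hx^{(0)}$ once and then update the product using only the coordinates that change. Each change costs $O(\ell)$, at most $n$ changes are processed, and each projection costs $O(n)$. A run therefore takes $O(n\ell+nJ)=O(n\ell)$ time. There are $O(1)$ runs, which proves (i).

Consider a starting point with $d(x^{(0)},x^*)\le\delta n$. Since $k_0\le\delta n$, Proposition~\ref{prop:contract} gives by induction
\[
d(x^{(j)},x^*)\le\max\{k_0,\ (C_2/\ell)^j\delta n\}.
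\]
The cumulative number of changes is at most
\[
2\sum_{j=0}^Jd(x^{(j)},x^*)\le4\delta n+2(J+1)k_0<n,
\]
so this run is not stopped early. Furthermore, $(C_2/\ell)^Jn\le\ell^{-J/2}n<1$. Distances are integers, and hence $d(x^{(J)},x^*)\le k_0$. This proves (ii).

The objective value of $\hat x$ is at least that of $x^{(J)}$. If $\rho<\mu/2$, Proposition~\ref{prop:growth} therefore gives $\err(\hat x)\le\max\{1,4\Delta/c\}\,k_0\le n^{1-I(\rho)+\eps}$. This proves (iii). \qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}

For the first lower bound we work inside a small set that spans few edges, as in~\cite{ABH}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $a_\pm=(\sqrt{\rho^2+\alpha\beta}\pm\rho)/2$, $r=\lfloor\rho\ell\rfloor$, $s=\lfloor a_-\ell\rfloor$, and $m=\lceil n/\ell^3\rceil$. The adversary picks a uniformly random set $Q$ with $m$ vertices from each community. Let $Y$ consist of the vertices of $Q$ that have no neighbor in $Q$ (and no loop), exactly $s+r$ neighbors in their own community, and exactly $s$ in the other. At each $i\in Y$, the adversary deletes $r$ uniformly chosen edges to the community of $i$.

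If $\rho=0$, nothing is deleted. If $\rho>0$, a vertex outside $Q$ has more than $\rho\ell$ neighbors in $Q$ with probability at most $(2mp)^{\rho\ell}=o(1/n)$. Hence the deletions respect the budget with high probability. When they do not, the adversary leaves $A$ unchanged. This alters probabilities by $o(1)$, so we analyze the rule that always deletes.

The expected number of vertices of $Q$ with a neighbor in $Q$ is at most $4m^2p=o(m)$. The edges from different vertices of $Q$ to its complement are independent of one another and of $A[Q]$. By Stirling's formula, a vertex of $Q$ has the two prescribed numbers of neighbors outside $Q$ with probability $\psi$, where
\[
-\frac{\log\psi}{\ell}=a_+\log\frac{2a_+}{\alpha}-a_++\frac\alpha2+a_-\log\frac{2a_-}{\beta}-a_-+\frac\beta2+o(1)=I(\rho)+o(1).
\]
The last equality uses $4a_+a_-=\alpha\beta$. Thus, with high probability, each community contains
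\begin{equation}\label{eq:Y}
(1+o(1))m\psi=n^{1-I(\rho)+o(1)}
\end{equation}
vertices of $Y$.

Reveal to the estimator $H$, $Q$, $Y$, and all labels outside $Y$. These determine the number of positive labels in $Y$. We claim that all labelings of $Y$ with this number of positive labels have the same likelihood. The pairs in $Q$ that meet $Y$ are all non-edges, and the probability of this depends only on that number. A vertex of $Y$ has $s$ neighbors in each community in $H$, and its row contributes the factor $\psi\binom{n/2-m}{s}^{-2}$ whichever label it has. The remaining factors do not depend on the labeling of $Y$. This proves the claim.

On the event~\eqref{eq:Y}, the labels on $Y$ are therefore conditionally uniform over $2^{(1-o(1))|Y|}$ possibilities. A Hamming ball of radius $|Y|/10$ in $\{\pm1\}^Y$ has at most $2^{|Y|/2}$ points. A list of $\exp(n^\nu)$ vectors thus contains a vector of error at most $|Y|/10$ with conditional probability at most $2\exp(n^\nu)2^{-|Y|/3}$. Since $|Y|/n^\nu\to\infty$, the result follows.
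\end{proof}

For the second lower bound we couple two block models whose labels differ on about half of the vertices. If that half is chosen independently of the graphs, their symmetric difference has average degree about $\mu\ell$, but its maximum degree is larger by a constant factor. To obtain the sharp constant, we choose the half using an auxiliary graph that is independent of each of the two label vectors.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Fix $\eta>0$ with $\mu+2\eta<2\rho$. Let $G_0$ and $\Phi$ be independent Erd\H{o}s--R\'enyi graphs, with loops allowed, whose edge probabilities are $q$ and $\pi=(p-q)/(1-q)=(2\mu+o(1))\ell/n$. For $x\in\mF$, put
\[
G(x)=G_0\cup\{ij\in\Phi:\ x_i=x_j\}.
\]
This graph has the law of the SBM with labels $x$. If $x$ and $x'$ differ exactly on a set $U$, then every edge of the symmetric difference $G(x)\triangle G(x')$ is an edge of $\Phi$ between $U$ and $U^c$. In the rest of the proof, neighbors and graph distances refer to $\Phi$.

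\emph{Step 1: a cut of small maximum degree.} Let $T_0=\{1,\dots,n/2\}$. Call a vertex \emph{exceptional} if it has more than $(\mu+\eta)\ell$ neighbors in $T_0$ or more than $(\mu+\eta)\ell$ neighbors in $T_0^c$. By the Chernoff bound, this has probability at most $n^{-c}$ for some $c>0$, even if $\eta$ is replaced by $\eta/2$. Let $T$ consist of $T_0$, the exceptional vertices, and all neighbors of exceptional vertices. With high probability $\Phi$ has maximum degree $O(\ell)$ and $|T|=n/2+o(n)$.

Let $L=\lceil2/c\rceil$. Suppose that some vertex has $L$ exceptional vertices within distance two. Then $\Phi$ contains a tree on $j\le2L+1$ vertices, $L$ of which have at least $(\mu+\eta/2)\ell$ neighbors outside the tree in one of $T_0$ and $T_0^c$. For a fixed tree, these $L$ events are independent of one another and of the edges of the tree. The expected number of such trees is
\[
\sum_{j\le2L+1}O(n^j\pi^{j-1}n^{-cL})=o(1).
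\]
Also, since $n^5\pi^6=o(1)$, with high probability no two vertices have three other vertices as common neighbors. Now let $i\notin T$. Each neighbor of $i$ in $T\setminus T_0$ lies on a path of length two from $i$ to an exceptional vertex. Hence, with high probability, every $i\notin T$ has at most $2L$ neighbors in $T\setminus T_0$.

\emph{Step 2: an exchangeable pair of labelings.} Let $x$ be uniform on $\mF$ and independent of $(G_0,\Phi)$. Put $b=|\sum_{i\in T}x_i|$. Choose a uniformly random set $R$ of $b$ vertices among those of $T^c$ that carry the majority sign of $x$ on $T^c$, with $R=\emptyset$ if $b=0$. Obtain $x'$ by changing the signs of $x$ on $U=T\cup R$.

This operation negates the sums over both $T$ and $T^c$, so $x'\in\mF$. The transition from $x$ to $x'$ and the reverse transition both have probability $\binom{(|T^c|+b)/2}{b}^{-1}$. Consequently, $(x,x')$ is exchangeable given $(G_0,\Phi)$.

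By Chebyshev's inequality, $b\le n^{2/3}$ with high probability. Given $\Phi$ and $b$, the set $R$ is a uniform $b$-subset of $T^c$, by symmetry. On the preceding events, the probability that some vertex has four neighbors in $R$ is therefore $O(n\ell^4n^{-4/3})=o(1)$.

We can now bound the degrees across the cut $(U,U^c)$. An exceptional vertex has no neighbor in $U^c$. Any other vertex of $U$ has at most $(\mu+\eta)\ell$ neighbors in $U^c\subseteq T_0^c$. A vertex of $U^c$ has at most $(\mu+\eta)\ell+2L+3$ neighbors in $U$. Thus the following event $\mathcal E$, which is symmetric in $x$ and $x'$, has probability $1-o(1)$: the graph $G(x)\triangle G(x')$ has maximum degree at most $2\lfloor\rho\ell\rfloor$, and $2n/5\le d(x,x')\le3n/5$.

\emph{Step 3: the midpoint.} The graph $G(x)\triangle G(x')$ is bipartite. On $\mathcal E$, K\H{o}nig's edge-coloring theorem splits it into $2\lfloor\rho\ell\rfloor$ matchings. Switching the pairs in half of these matchings turns $G(x)$ into a $\rho$-corruption of both $G(x)$ and $G(x')$. On $\mathcal E$, let $H$ be the first such common corruption in a fixed ordering of all graphs. Outside $\mathcal E$, let $H=G(x)$. Given $(x^*,A)$, the adversary samples $H$ from its conditional law given $x=x^*$ and $G(x)=A$.

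On $\mathcal E$, the graph $H$ is unchanged when $x$ and $x'$ are exchanged, and no vector has error less than $n/5$ with respect to both. By exchangeability, any estimator has error at least $n/5$ with probability at least $\P(\mathcal E)/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $\rho<\gamma$, apply Theorem~\ref{thm:main} with $0<\eps<I(\rho)-1$. The error bounds are then less than one, which gives both positive statements. If $\rho>\gamma$, apply Theorem~\ref{thm:lower}(i) with any budget strictly between $\gamma$ and $\min\{\rho,\mu\}$. If $\rho>(\alpha-\beta)/4=\mu/2$, apply Theorem~\ref{thm:lower}(ii).
\end{proof}

\subsection{Discussion}

The standard robust method for exact recovery is the relaxation
\begin{equation}\label{eq:SDP}\tag{SDP}
\max\{\langle H,X\rangle:\ X\succeq0,\ X_{ii}=1\text{ for all }i,\ \bo^TX\bo=0\}.
\end{equation}
It reaches the threshold when $\rho=0$~\cite{HWX}. We show that it does not reach $\rho^*$. The statement concerns the relaxation itself, without a subsequent refinement step.

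\begin{proposition}\label{prop:sdp}
Suppose that $\sqrt\alpha-\sqrt\beta>\sqrt2$ and $\rho>\gamma/2$. With high probability, $A$ has a $\rho$-corruption for which $x^*x^{*T}$ is not optimal in~\eqref{eq:SDP}.
\end{proposition}

\begin{proof}
Choose $\rho'$ with $\gamma<\rho'<\min\{2\rho,\mu\}$. Let $Y$ be the set defined in the proof of Theorem~\ref{thm:lower}(i) for the budget $\rho'$. It spans no edge of $A$, and its vertices have margins at most $\rho'\ell$. By~\eqref{eq:Y}, with high probability it has $n^{\Omega(1)}$ vertices in each community.

Let $r=\lfloor\rho\ell\rfloor$. Choose disjoint $r$-subsets $Y_1,Y_2$ of $Y$ in one community and $Y_1',Y_2'$ in the other. Form $H$ by adding to $A$ all edges between $Y_1$ and $Y_1'$ and all edges between $Y_2$ and $Y_2'$. Set $\phi_i=t$ on $Y_1\cup Y_2'$, $\phi_i=-t$ on $Y_1'\cup Y_2$, and $\phi_i=0$ elsewhere. The unit vectors $x_i^*(\cos\phi_i,\sin\phi_i)$ sum to zero, so their Gram matrix $X$ is feasible. Moreover,
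\begin{align*}
\langle H,X-x^*x^{*T}\rangle&\ge4r^2(1-\cos2t)-8r\rho'\ell(1-\cos t)\\
&=8r(1-\cos t)\big(r(1+\cos t)-\rho'\ell\big).
\end{align*}
Since $2r>\rho'\ell$, this is positive for small $t>0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Projected power iterations, started from a weakly regular partition of a vertex sample, recover the communities exactly in linear time for every per-vertex corruption budget below the information-theoretic limit $\min\{\gamma,(\alpha-\beta)/4\}\log n$. With a list of constant size, they reach the corresponding limit $\gamma\log n$. We have not treated the boundary values of $\rho$, and our adversary is not allowed unlimited monotone changes in addition to its budget. It would also be of interest to handle more than two communities and to find an initialization with moderate constants.

\end{document}
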